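# Offline Reinforcement Learning with Unknown Covering Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning in general discounted MDPs, with no Bellman completeness and no gap assumption. Mao (2023) proved an $N^{-1/4}$ suboptimality bound from $N$ transitions when three functions are realizable and the learner is given a distribution that covers all near-optimal policies. We show that this distribution only needs to exist. Our algorithm receives a dataset, a value class $\mathcal Q$ and a weight class $\mathcal W$. Under weaker assumptions than Mao's, its suboptimality has leading term of order
$$\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C_1C_2\log(|\mathcal Q||\mathcal W|)}{N}},$$
where $C_1$ measures coverage by the reweighted data and $C_2$ measures coverage by the logged states. A lower bound shows that this rate is minimax optimal up to an absolute constant, jointly in the sample size, the horizon, the class size and both coverage coefficients. We also prove that near-optimal coverage cannot be replaced by coverage of one optimal policy, even when the covering distribution is given.

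## 1 Introduction and related works

Offline reinforcement learning (RL) asks for a good policy from logged transitions alone. With function approximation, a guarantee rests on a condition on the data and a condition on the function classes. Weakening both at once has proved difficult.

On the *data side*, pessimism reduces coverage of all policies to coverage of one comparator. The resulting guarantees typically use Bellman completeness or realizability of every candidate policy's value function (Jiang and Huang, 2020; Xie et al., 2021; Zhu et al., 2023). On the *function side*, one would prefer to realize only a few fixed functions. Realizing $Q^\star$ is insufficient even with all-policy concentrability (Foster et al., 2022), so methods based on marginalized importance sampling (MIS) also realize a weight function.

Most results with so little realizability need further structure. Zhan et al. (2022) realize the solution of a regularized problem. Chen and Jiang (2022) and Ozdaglar et al. (2023) use an action gap, and Uehara et al. (2023) use a soft margin or entropy regularization. Liu, Snyder and Wei (2026) unify and sharpen several of these results, under a gap, regularization or a curved decision boundary.

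Mao (2023) treats general unregularized MDPs by giving the learner a *covering distribution* $d_c$, whose state marginal dominates the occupancies of all near-optimal policies. The rate is $N^{-1/4}$. That paper leaves two issues open: $d_c$ may be unavailable, and near-optimal coverage asks for more than single-policy coverage. This leads to the question:

> *What is the best possible guarantee when a covering distribution exists but the learner does not know it?*

We determine the minimax rate and address both issues. Table 1 places the result among guarantees that realize only a few fixed functions.

**Table 1.** Guarantees without Bellman completeness or all-policy realizability.

| Work | Coverage | Further requirement | Rate |
|---|---|---|---|
| Zhan et al. (2022) | regularized optimal policy | regularized solution is realizable | $N^{-1/6}$ |
| Chen and Jiang (2022) | optimal policy | gap, unique optimal actions | $N^{-1/2}/\mathrm{gap}$ |
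| Ozdaglar et al. (2023) | optimal policy started from the data | gap | $N^{-1/2}/\mathrm{gap}$ |
| Uehara et al. (2023) | optimal policy started from the data | soft margin | $N^{-1/4}$ for $Q^\star$ in $L^2$ |
| Liu, Snyder and Wei (2026), soft case | regularized optimal policy | regularized objective | $N^{-1/2}$ |
| Mao (2023) | near-optimal policies | $d_c$ and a policy ratio class are given | $N^{-1/4}$ |
| This paper | near-optimal policies | none | $N^{-1/2}$, minimax optimal |

Our contributions are the following.

- (Section 3) We show that single optimal concentrability allows no finite-sample guarantee under the remaining assumptions of Mao (2023). We also give a way to act on value estimates whose errors are controlled on one side only.
- (Sections 4.1 and 4.2) We improve Mao's rate to $N^{-1/2}$ while removing the covering distribution and the policy ratio class from the input. The equation defining the realizable weight is relaxed to an inequality.
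- (Section 4.3) We prove a matching lower bound. In particular, the product $C_1C_2$ is unavoidable without the covering distribution, and knowing it removes the factor $C_2$.

## 2 Preliminaries

Appendix A lists the main notation.

**Markov decision processes.** An MDP is a tuple $(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ with $\gamma\in(0,1)$. The spaces are standard Borel, and maxima over actions are assumed to be attained measurably, as they are for finite $\mathcal A$. We scale rewards to $[0,1-\gamma]$, so that $V_{\max}=1$.

We write $J_\pi$ for the return, and $d_\pi,\mu_\pi$ for the normalized discounted state-action and state occupancies. The symbol $\pi^\star$ denotes a stationary policy that is optimal from every state. For a state-action measure $m$, the measure $P_\pi m$ is obtained by making one transition from $m$ and then drawing an action from $\pi$. We write $\langle m,f\rangle=\int f\,dm$ and $V_q(s)=\max_a q(s,a)$.

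Let $A(s,a)=V^\star(s)-Q^\star(s,a)\ge0$, and let $A(s,\pi)$ be its mean under $\pi(\cdot\mid s)$. The performance difference lemma (Kakade and Langford, 2002) gives
$$J^\star-J_\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^tA(s_t,a_t)=\frac{\langle d_\pi,A\rangle}{1-\gamma}.\tag{1}$$

**Offline policy learning with function approximation.** The dataset consists of $N=2n$ independent tuples $(s,a,r,s')$, with $(s,a)\sim d^{\mathcal D}$, $r=R(s,a)$ and $s'\sim P(\cdot\mid s,a)$. The distribution $d^{\mathcal D}$ and its state marginal $\mu^{\mathcal D}$ are unknown. The learner has finite classes $\mathcal Q$ and $\mathcal W$ of functions on $\mathcal S\times\mathcal A$. Members of $\mathcal Q$ take values in $[0,1]$, and members of $\mathcal W$ are nonnegative and bounded. For $\delta\in(0,1)$, put
$$L=\log(3|\mathcal Q||\mathcal W|/\delta).$$

**MIS with a covering distribution.** In Mao (2023), the learner also receives a distribution $d_c=\mu_c\times\pi_c$ and a class $\mathcal B$ of policy ratios. The assumptions are:

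- **(M1)** $\mu_\pi\le C_c\mu_c$ for every possibly non-stationary $\pi$ with $J^\star-J_\pi\le\varepsilon_c$.
- **(M2)** $(1-\gamma)(I-\gamma P_{\pi^\star})^{-1}d_c\le C_{\mathcal D}\,d^{\mathcal D}$.
- **(M3)** $\mathcal W$ is bounded by $U_{\mathcal W}$ and contains $w^\star$ with $w^\star d^{\mathcal D}=(I-\gamma P_{\pi^\star})^{-1}(Q^\star d_c)$.
- **(M4)** $\mathcal B$ is bounded by $U_{\mathcal B}$ and contains $\beta^\star$ with $\pi^\star=\beta^\star\pi_c$.
- **(M5)** $Q^\star\in\mathcal Q$.

Theorem 1 of that paper states that, with probability at least $1-\delta$,
$$J^\star-J_{\hat\pi}\le\frac{4C_cU_{\mathcal B}\sqrt{U_{\mathcal W}}}{1-\gamma}\left(\frac{2\log(2|\mathcal Q||\mathcal W|/\delta)}{N}\right)^{1/4},\tag{2}$$
provided $\varepsilon_c$ is at least the right-hand side.

## 3 From one-sided estimates to a near-optimal policy

By (1), we must make $A(\cdot,\hat\pi)$ small on the states that $\hat\pi$ visits. Sections 3.1 and 3.2 identify which occupancies need to be covered. Section 3.3 explains how to choose actions without knowing a distribution that covers them.

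### 3.1 The limit of single optimal concentrability

Mao (2023) gives an example in which a policy that is greedy on the support of $\mu_c$ fails when only one optimal policy is covered. The obstruction in fact applies to every algorithm.

**Proposition 1 (One optimal policy is not enough).** Fix $\gamma\in(0,1)$ and $N$. There is a family of finite two-action instances $(P,d^{\mathcal D})$ with common, known $\mu_0,R,d_c,\mathcal Q,\mathcal W,\mathcal B$ such that:

- $|\mathcal Q|=|\mathcal W|=2$ and $|\mathcal B|=8$;
- every instance satisfies $\mu_{\pi^\star}\le3\mu_c$ and (M2)–(M5), with $C_{\mathcal D}=6$, $U_{\mathcal W}=6/(1-\gamma)$ and $U_{\mathcal B}=2$;
- every learner has $\mathbb E[J^\star-J_{\hat\pi}]\ge\gamma^3/9$ on some instance.

The proof is in Appendix C.1.

### 3.2 Stationary policies suffice

Call $\pi$ *$\varepsilon$-optimal* if $J^\star-J_\pi\le\varepsilon$. For $g\in(0,1]$, call it *$g$-greedy* if it takes only actions with $A(s,a)<g$.

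**Lemma 1 (From action gaps to return).** Let $\hat\pi$ be stationary, and consider the inequality $\langle\mu_\pi,A(\cdot,\hat\pi)\rangle\le\xi$.

(a) If it holds for every stationary $\varepsilon_c$-optimal $\pi$, and $\xi<(1-\gamma)\varepsilon_c$, then $J^\star-J_{\hat\pi}\le\xi/(1-\gamma)$.

(b) If it holds for every stationary $g$-greedy $\pi$, then $J^\star-J_{\hat\pi}\le\xi/((1-\gamma)g)$.

Part (a) is a stationary version of Lemma 3 of Mao (2023). Both parts are proved in Appendix C.2.

### 3.3 A soft lower envelope

Our estimation step will return a set $\hat{\mathcal Q}$ that contains $Q^\star$. Each member underestimates $Q^\star$ only slightly under an unknown measure, but it may overestimate badly.

The pointwise minimum of $\hat{\mathcal Q}$ never overestimates, but it accumulates the errors of all the members. For example, take $M$ equally likely states, and let $q_j$ equal $Q^\star$ except that it vanishes at state $j$. Each $q_j$ has mean squared error at most $1/M$, yet $\min_jq_j=0$.

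We therefore soften the minimum. For a distribution $p$ on $\hat{\mathcal Q}$ and $\eta>0$, define
$$\ell_p(s,a)=\max\big\{x\in[0,1]:\ \mathbb E_{q\sim p}(x-q(s,a))_+\le\eta\big\}.\tag{3}$$
Up to sign and truncation, this is a shortfall risk measure (Föllmer and Schied, 2002). Its underestimation is controlled for every $p$, however large $\hat{\mathcal Q}$ is.

**Lemma 2 (Underestimation by the envelope).** At every state-action pair,
$$(Q^\star-\ell_p)_+\le\frac1{4\eta}\,\mathbb E_{q\sim p}(Q^\star-q)_+^2.$$

*Proof.* We may assume $Q^\star>\ell_p$. Then $\ell_p<1$, so continuity gives $\mathbb E_p(\ell_p-q)_+=\eta$. If $q\le\ell_p$, then
$$(Q^\star-q)^2=\big((Q^\star-\ell_p)+(\ell_p-q)\big)^2\ge4(Q^\star-\ell_p)(\ell_p-q).$$
Hence $(Q^\star-q)_+^2\ge4(Q^\star-\ell_p)(\ell_p-q)_+$ for all $q$. Average over $p$. ∎

We are now free to choose $p$ so as to control overestimation. Multiplicative weights does this using only the logged states.

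## 4 Algorithm and analysis

Divide all weights by their common upper bound, so that $\mathcal W$ takes values in $[0,1]$. For $f,q\in\mathcal Q$ and $w\in\mathcal W$, define, with $0/0=0$,
$$Z_{f,q,w}=w(s,a)\,\frac{(f-q)_+}{f(2-f)}(s,a)\,\Big[r+\gamma\min\{V_f(s'),V_q(s')\}-q(s,a)\Big].\tag{4}$$
The fraction lies in $[0,1]$, so $|Z_{f,q,w}|\le1$. This statistic looks for a positive Bellman residual of $q$ where the competitor $f$ says that $q$ is too low. We write $Z^{(i)}_{f,q,w}$ for its value on the $i$-th tuple.

> **Algorithm 1: Policy learning with soft lower envelopes**
>
> **Input:** dataset, classes $\mathcal Q$ and $\mathcal W$, parameters $\delta$ and $\eta$.
>
> 1. Compute the version space
> $$\hat{\mathcal Q}=\Big\{q\in\mathcal Q:\ \max_{f\in\mathcal Q,\,w\in\mathcal W}\sum_{i=1}^n\log\big(1+Z^{(i)}_{f,q,w}/12\big)\le L\Big\}.$$
> If it is empty, return any policy. Otherwise let $p_1$ be uniform on it.
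> 2. For $t=1,\dots,n$, let $\ell_t=\ell_{p_t}$ and $\pi_t(s)\in\arg\max_a\ell_t(s,a)$. Set
> $$e_t(q,s)=(\ell_t-q)_+(s,\pi_t(s)),\qquad p_{t+1}(q)\propto p_t(q)\big(1+e_t(q,s_{n+t})\big).$$
>
> **Output:** $\hat\pi(\cdot\mid s)=\frac1n\sum_{t=1}^n\delta_{\pi_t(s)}$.

We state the assumptions in Section 4.1, the guarantee in Section 4.2 and the lower bound in Section 4.3. Section 4.4 compares them with earlier work. Full proofs are in Appendix D.

### 4.1 Data assumptions and the implicit covering measure

**Assumption 1 (An excessive weight).** There are $w^\star\in\mathcal W$ and an everywhere optimal stationary policy $\pi^\star$ such that $m=w^\star d^{\mathcal D}$ satisfies
$$\rho:=m-\gamma P_{\pi^\star}m\ge0.$$

The learner does not know $w^\star$, $\pi^\star$ or $\rho$. After rescaling, the weight in (M3) qualifies. So does the ordinary occupancy ratio of $\pi^\star$ from any starting distribution.

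Such a weight determines an *implicit covering measure*
$$d_\star=\frac{\rho}{Q^\star}+(1-\gamma)m\qquad\text{on }\{Q^\star>0\}.$$
Call a state distribution $\nu$ *covered* if
$$\nu\times\pi^\star\le C_1d_\star\ \text{ on }\{Q^\star>0\},\qquad\text{and}\qquad\nu\le C_2\mu^{\mathcal D}.\tag{5}$$
Since the weights have been scaled to $[0,1]$, their original magnitude is part of $C_1$.

**Assumption 2 (Near-optimal concentrability).** The occupancy $\mu_\pi$ is covered for every stationary $\varepsilon_c$-optimal policy $\pi$.

**Proposition 2.** Suppose (M1)–(M4) hold for some $d_c$, and let $K=\|\mu_c/\mu^{\mathcal D}\|_\infty$. Then $K\le C_{\mathcal D}/(1-\gamma)$, and Assumptions 1 and 2 hold with
$$C_1=C_cU_{\mathcal B}U_{\mathcal W},\qquad C_2=C_cK.$$

*Proof.* Keeping the first term of the Neumann series in (M2) bounds $K$. After rescaling, (M3) gives $\rho=Q^\star d_c/U_{\mathcal W}$, so $d_\star\ge d_c/U_{\mathcal W}$ on $\{Q^\star>0\}$. Finally, (M1) and (M4) give $\mu_\pi\times\pi^\star\le C_cU_{\mathcal B}d_c$ and $\mu_\pi\le C_cK\mu^{\mathcal D}$. ∎

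### 4.2 Finite-sample guarantee

**Assumption 3 (Value realizability).** $Q^\star\in\mathcal Q$.

**Theorem 1 (Learning with an unknown covering distribution).** Let
$$\varepsilon_N=\frac1{1-\gamma}\left(42\sqrt{\frac{C_1C_2L}{N}}+\frac{4C_2L}{N}\right).$$
Suppose Assumptions 1–3 hold with $\varepsilon_c\ge\varepsilon_N$. Run Algorithm 1 with $\eta=\sqrt{108\,C_1L/(C_2N)}$. Then, with probability at least $1-\delta$,
$$J^\star-J_{\hat\pi}\le\varepsilon_N.$$

Under (M1)–(M5), Proposition 2 turns this into
$$J^\star-J_{\hat\pi}\le\frac{C_c}{1-\gamma}\left(42\sqrt{\frac{KU_{\mathcal B}U_{\mathcal W}L}{N}}+\frac{4KL}{N}\right),\tag{6}$$
with no access to $d_c$ or $\mathcal B$. Compared with (2), the leading term of the sample complexity changes from
$$\frac{C_c^4U_{\mathcal B}^4U_{\mathcal W}^2L}{(1-\gamma)^4\varepsilon^4}\qquad\text{to}\qquad\frac{C_c^2KU_{\mathcal B}U_{\mathcal W}L}{(1-\gamma)^2\varepsilon^2}.$$
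The radius $\varepsilon_c$ that must be covered also shrinks from order $N^{-1/4}$ to order $N^{-1/2}$.

**Proof sketch of Theorem 1.** Two lemmas control the two directions of error.

**Lemma 3 (One-sided $L^2$ error).** Under Assumptions 1 and 3, with probability at least $1-2\delta/3$, we have $Q^\star\in\hat{\mathcal Q}$ and
$$\langle d_\star,(Q^\star-q)_+^2\rangle\le864L/N\qquad\text{for all }q\in\hat{\mathcal Q}.$$

**Lemma 4 (Overestimation at the chosen actions).** Condition on the first $n$ tuples, and suppose $Q^\star\in\hat{\mathcal Q}$. With probability at least $1-\delta/3$,
$$\frac1n\sum_{t=1}^n\langle\mu^{\mathcal D},e_t(Q^\star,\cdot)\rangle\le2\eta+\frac{4L}N.$$

The gap of $\pi_t$ is at most the underestimation of $\ell_t$ at $\pi^\star$ plus its overestimation at $\pi_t$. Lemmas 2–4 therefore give, simultaneously for all covered $\nu$,
$$\langle\nu,A(\cdot,\hat\pi)\rangle\le\xi(\eta):=\frac{216\,C_1L}{N\eta}+2C_2\eta+\frac{4C_2L}{N}.\tag{7}$$
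Lemma 1(a) then bounds the suboptimality.

**Remark 1 (Tuning).** Inequality (7) holds for any fixed $\eta>0$. The choice $\eta=\sqrt{L/N}$ uses no coverage constants and gives $\xi(\eta)=O((C_1+C_2)\sqrt{L/N})$ for $N\ge L$.

**Remark 2 (Covering fewer policies).** Suppose that, in place of Assumption 2, only the stationary $g$-greedy policies have covered occupancies. Then (7) and Lemma 1(b) give $J^\star-J_{\hat\pi}\le\varepsilon_N/g$ for the same algorithm, which need not know $g$.

### 4.3 Optimality and the value of a covering distribution

**Theorem 2 (Minimax lower bound).** Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. Let $C_2\ge256$ and $C_1\ge\max\{C_2,32H\}$, and let $k\ge4\log_2(HC_2)$ be an integer. For every $N$ there are classes with $|\mathcal Q|\le2^k$ and $|\mathcal W|\le2^{k+1}$, and a family of finite two-action instances with common, known $\mu_0$ and $R$, such that:

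- every instance satisfies Assumptions 1–3 with $\varepsilon_c=\infty$;
- for every learner, on some instance, with probability at least $2^{-10}$,
$$J^\star-J_{\hat\pi}\ge2^{-20}\min\left\{1,\ \frac1{1-\gamma}\sqrt{\frac{C_1C_2k}{N}}\right\}.$$

Each instance also satisfies (M1)–(M5), after rescaling $\mathcal W$, for an undisclosed $d_c$ with $C_cU_{\mathcal B}U_{\mathcal W}=C_1$ and $C_cK\le C_2$.

Here and in Proposition 1, the output policy may be randomized and history dependent. In the stated range, the first term of $\varepsilon_N$ dominates whenever $\varepsilon_N\le1$, and $L=O(k)$ for fixed $\delta<2^{-10}$. Theorems 1 and 2 thus agree up to an absolute constant.

Disclosing $d_c$ removes the factor $C_2$.

**Proposition 3 (Known covering distribution).** Suppose (M1)–(M5) hold, and $d_c$ and $U_{\mathcal B}$ are known. There are estimators $\hat q$ and $\hat\pi$ such that, with probability at least $1-\delta$,
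$$\|\hat q-Q^\star\|_{2,d_c}\le42\sqrt{\frac{U_{\mathcal W}L}N},\qquad J^\star-J_{\hat\pi}\le\frac{59}{1-\gamma}\sqrt{\frac{C_cU_{\mathcal B}U_{\mathcal W}L}{N}}.$$
The second bound requires $\varepsilon_c$ to be at least its right-hand side.

### 4.4 Comparison with related works

**Algorithms with a covering distribution.** Near-optimal concentrability is due to Mao (2023), and the value-weighted multiplier in (M3) is due to Uehara et al. (2023). Both papers minimize a Lagrangian whose quadratic term is an expectation under a distribution available to the learner. Its strong convexity turns an $N^{-1/2}$ deviation into an $N^{-1/4}$ error. Our test has no such term, and its second moment at the relevant alternative is bounded by a constant times its mean.

**Algorithms with pairwise tests or occupancy weighting.** Testing candidates in pairs comes from Xie and Jiang (2021). Differences of candidates serve as test functions for policy evaluation in Liu et al. (2025); see also van der Laan, Syrgkanis and Kallus (2026). Stability of temporal differences under occupancy weighting goes back to Tsitsiklis and Van Roy (1997) and Sutton et al. (2016). Van der Laan and Kallus (2025a,b) use it to remove completeness from fitted evaluation and, locally, from soft fitted $Q$-iteration. Lemma 3 adapts these ideas to the unregularized optimality operator and an unidentified weight. The normalization $f(2-f)$ draws on the Bellman equation for variance (Sobel, 1982), and the algebra in its proof is a ground-state transform of the kind used for Hardy inequalities.

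**Algorithms with gaps or regularization.** Liu, Snyder and Wei (2026) separate building a confidence set from acting on it, and we follow that division. Their results and those of Chen and Jiang (2022) need only single-policy coverage, but impose structure on the decision problem. Theorem 1 allows arbitrary ties and needs more coverage. Proposition 1 shows that some additional condition is necessary.

**Lower bounds.** Both of our constructions hide a random subset of a large block of states, as do Foster et al. (2022) and Liu, Snyder and Wei (2026). The latter prove hardness under completeness and single-policy coverage. Proposition 1 instead grants a realizable weight, a realizable policy and a known covering distribution. We know of no earlier bound matching Theorem 2 in this setting.

**Limitations.** Algorithm 1 enumerates the function classes, so the guarantee is statistical only. Like (M1), Assumption 2 implies coverage of all policies with constants larger by a factor $\max\{1,1/\varepsilon_c\}$, by the mixing argument in Appendix C.2. The condition in Remark 2 has no such implication. The lower bounds concern independent transitions from an unknown $d^{\mathcal D}$.

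## 5 Conclusion and further work

Under weak realizability and near-optimal coverage, offline RL attains the rate $N^{-1/2}$ without being given a covering distribution. In the range of Theorem 2, the minimax sample complexity for small $\varepsilon$ is of order $C_1C_2\log(|\mathcal Q||\mathcal W|)/((1-\gamma)^2\varepsilon^2)$. It remains open whether an oracle-efficient algorithm attains it, and whether trajectory data can remove the factor $C_2$.

## A Notations

| Symbol | Meaning |
|---|---|
| $A(s,a)$ | action gap $V^\star(s)-Q^\star(s,a)$ |
| $m,\ \rho$ | reweighted data $w^\star d^{\mathcal D}$ and its source $m-\gamma P_{\pi^\star}m$ |
| $d_\star$ | implicit covering measure |
| $C_1,\ C_2$ | coverage coefficients in (5) |
| $\ell_p$ | soft lower envelope (3) |
| $h(x)$ | $x(2-x)$ |
| $\mathrm U(X),\ \delta_s$ | uniform distribution on $X$, point mass at $s$ |

## B Helper lemmas

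**Lemma 5.** If $r\in[0,1-\gamma]$, $v\in[0,1]$ and $y=r+\gamma v$, then
$$(1-\gamma)y^2\le h(y)-\gamma h(v)\le1.$$

*Proof.* The upper bound holds because $h$ maps $[0,1]$ into $[0,1]$. Write $r=(1-\gamma)x$ with $x\in[0,1]$. Then
$$(1-\gamma)x^2+\gamma v^2-y^2=\gamma(1-\gamma)(x-v)^2=\tfrac{1-\gamma}\gamma(y-x)^2.$$
Consequently,
$$\frac{h(y)-\gamma h(v)}{1-\gamma}=2x-x^2+\frac{(y-x)^2}\gamma\ge y^2+2x(1-y)\ge y^2.\qquad∎$$

**Lemma 6 (Labels do not reveal a hidden subset).** Let $Y$ be a uniformly random subset of a finite set $X$, of fixed size $1\le|Y|\le|X|/2$. Given $Y$, draw $j$ labels independently, each uniformly from a prescribed one of $X$, $Y$ and $X\setminus Y$. Their joint law is within total variation distance $j^2/|Y|$ of $\mathrm U(X)^{\otimes j}$.

*Proof.* Both laws are invariant under permutations of $X$. Conditioned on the labels being distinct, they therefore coincide. Under each law, a repeated label has probability at most $\binom j2/|Y|$. ∎

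Call $T\subset[k]\times[M]$ a *transversal* if it contains exactly one point from each of the $k$ rows. The next lemma is the standard probabilistic construction of a sampler.

**Lemma 7.** If $kM\ge4$, there is a list of $2^k$ transversals with the following property. For every $G\subset[k]\times[M]$ with $|G|\le kM/16$, fewer than $kM$ entries $T$ of the list satisfy $|T\cap G|\ge k/2$.

*Proof.* Draw the entries independently and uniformly. Fix $G$, and let $g_i$ be its density in row $i$. By the AM–GM inequality,
$$\mathbb E\,16^{|T\cap G|}=\prod_i(1+15g_i)\le2^k.$$
Hence $\Pr(|T\cap G|\ge k/2)\le2^{-k}$. The probability that at least $kM$ entries have this property is at most $\binom{2^k}{kM}2^{-k\cdot kM}\le1/(kM)!$. There are at most $2^{kM}<(kM)!$ sets $G$, so a union bound finishes the proof. ∎

## C Detailed proofs for Section 3

### C.1 Proof of Proposition 1

**Instances.** The states are the initial state $o$, a block $X$ of size $D^2$, a state $z$, and absorbing states $\top,\bot$. The integer $D\ge2$ is chosen below. The actions are $0$ and $1$. The reward is $0$ at $\bot$ and $1-\gamma$ elsewhere.

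An instance is indexed by bits $b_1,b_2,b_3$ and a set $Y\subset X$ of size $D$.

- At $o$, action $b_1$ leads to $\mathrm U(X)$ and the other action leads to $\mathrm U(Y)$.
- The pairs in $Y\times\{1-b_2\}$ lead to $z$. All other pairs with state in $X$ lead to $\top$.
- At $z$, action $b_3$ leads to $\top$ and the other action leads to $\bot$.

Thus $Q^\star=1$, except that $Q^\star(z,1-b_3)=1-\gamma$ and $Q^\star(\bot,\cdot)=0$. Two functions realize all the instances.

**Assumptions.** Let $\pi^\star$ play $b_1,b_2,b_3$ at $o,X,z$ respectively, and $0$ at the absorbing states. Let $\mu_c=\frac13(\delta_o+\mathrm U(X)+\delta_\top)$, and let $\pi_c$ be uniform. Then $\mu_{\pi^\star}\le3\mu_c$, and (M4) holds with $|\mathcal B|=8$ and $U_{\mathcal B}=2$.

We have $Q^\star d_c=d_c$. The measure $\bar m=(I-\gamma P_{\pi^\star})^{-1}d_c$ has total mass $1/(1-\gamma)$, distributed as follows:

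- mass $1/6$ on each of $(o,0)$, $(o,1)$ and $(\top,1)$;
- $\frac16\mathrm U(X)$ on $X\times\{1-b_2\}$;
- $\frac{1+\gamma}6\mathrm U(X)+\frac\gamma6\mathrm U(Y)$ on $X\times\{b_2\}$;
- mass $\gamma/(6D)$ on $(z,b_3)$;
- the remaining mass, which is at least $1/6$, on $(\top,0)$.

Form the six cells $\{(o,a)\}$, $X\times\{a\}$ and $\{(\top,a)\}$ for $a\in\{0,1\}$. Add all pairs at $z$ and $\bot$ to the cell of $(\top,0)$. On each cell, let $w^\star$ equal six times the $\bar m$-mass of that cell, and set $d^{\mathcal D}=\bar m/w^\star$.

Each cell then has data probability $1/6$. The function $w^\star$ is at most $6/(1-\gamma)$ and depends only on $b_2$. This gives (M2) and (M3) with the stated constants.

**Loss.** Draw the bits and $Y$ uniformly, and draw $x\sim\mathrm U(Y)$. Include all randomness of the learner and its policy in one seed. Let $a_1,a_2,a_3$ be the actions that the policy would take along the path $o,x,z$. By (1),
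$$\mathbb E[J^\star-J_{\hat\pi}]\ge\gamma^3\Pr(a_i\ne b_i\text{ for }i=1,2,3).$$

A data tuple involves $z$ with probability at most $1/D$. Modify the data by replacing any next state $z$ by $\top$, and any current pair at $z$ by $(\top,0)$. Once the labels of states in $X$ are erased, the modified data have a law that does not depend on the instance.

Condition on the bits, on the erased data, and on which of $X$ or $Y$ each label is drawn from. Including $x$, there are at most $N+1$ labels. By Lemma 6, the joint law of the original data and $x$, given the bits, is within total variation $(N+(N+1)^2)/D$ of a law that does not depend on the bits. Under that law, the displayed probability is $1/8$. For large $D$, the true probability is therefore at least $1/9$. Some instance has expected loss at least the average. ∎

### C.2 Proof of Lemma 1

(a) Let $\epsilon=J^\star-J_{\hat\pi}$, which we may assume positive, and let $\lambda=\min\{1,\varepsilon_c/\epsilon\}$. The measure $\lambda d_{\hat\pi}+(1-\lambda)d_{\pi^\star}$ satisfies the Bellman flow equation. It is therefore the occupancy of the stationary policy $\pi$ given by its conditional action distribution.

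This policy has suboptimality $\lambda\epsilon\le\varepsilon_c$, and $\mu_\pi\ge\lambda\mu_{\hat\pi}$. By (1),
$$\xi\ge\lambda\langle\mu_{\hat\pi},A(\cdot,\hat\pi)\rangle=(1-\gamma)\min\{\epsilon,\varepsilon_c\}.$$
Since $\xi<(1-\gamma)\varepsilon_c$, the minimum equals $\epsilon$.

(b) Let $\pi$ draw an action from $\hat\pi$ and replace it by a draw from $\pi^\star$ whenever its gap is at least $g$. Then $\pi$ is stationary and $g$-greedy. Couple the two policies until the first replacement time $\tau$.

Along the trajectory of $\hat\pi$, on $\{\tau<\infty\}$, the terms of (1) with $t\ge\tau$ have conditional expected sum
$$\gamma^\tau\big(V^\star(s_\tau)-Q_{\hat\pi}(s_\tau,a_\tau)\big)\le\gamma^\tau\le\gamma^\tau A(s_\tau,a_\tau)/g.$$
The event $\{\tau\ge t\}$ is determined before $a_t$ is drawn, and on it the two trajectories share the state $s_t$. Hence
$$J^\star-J_{\hat\pi}\le\frac1g\,\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1\{\tau\ge t\}A(s_t,\hat\pi)\le\frac{\langle\mu_\pi,A(\cdot,\hat\pi)\rangle}{(1-\gamma)g}.\qquad∎$$

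## D Detailed proofs for Section 4

### D.1 Proof of Lemma 3

We first bound the moments of the test statistic.

**Lemma 8 (Moments).** Under Assumption 1, for every $q\in\mathcal Q$, the variable $Z=Z_{Q^\star,q,w^\star}$ satisfies
$$\mathbb EZ\ge\tfrac18\langle d_\star,(Q^\star-q)_+^2\rangle,\qquad\mathbb EZ^2\le6\,\mathbb EZ.$$

*Proof.* Put $u=(Q^\star-q)_+$. For one tuple, abbreviate
$$w=w^\star(s,a),\quad Q=Q^\star(s,a),\quad y=r+\gamma V^\star(s'),\quad h_0=h(Q),\quad h_1=h(V^\star(s')),$$
$$\phi=\frac{u(s,a)}{h_0},\qquad\psi=\frac{(V^\star-V_q)_+(s')}{h_1},\qquad D=h(y)-\gamma h_1.$$
Then $\mathbb E[y\mid s,a]=Q$ and $0\le\phi\le1/(2-Q)\le1$. Lemma 5 gives $(1-\gamma)y^2\le D\le1$.

When $\phi>0$ we have $q(s,a)=Q-\phi h_0$. Also $\min\{V^\star,V_q\}(s')=V^\star(s')-\psi h_1$. Therefore
$$Z=w\phi\,[\,y-Q+\phi h_0-\gamma\psi h_1\,].\tag{8}$$

*First moment.* The term $y-Q$ has conditional mean zero. Completing the square in the other terms gives $2\mathbb EZ=\Sigma_1+\Sigma_2+\Sigma_3$, where
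$$\Sigma_1=\mathbb E\big[w(\phi^2h_0-\gamma\psi^2h_1)\big],\quad\Sigma_2=\mathbb E\big[w\phi^2(h_0-\gamma h_1)\big],\quad\Sigma_3=\gamma\,\mathbb E\big[wh_1(\phi-\psi)^2\big].$$

Let $F=u^2/h(Q^\star)$, which takes values in $[0,1]$. For $a'\sim\pi^\star(\cdot\mid s')$ we have $Q^\star(s',a')=V^\star(s')$ and $q(s',a')\le V_q(s')$. Thus $\psi^2h_1\le F(s',a')$. Since $\rho\ge0$ and $h(x)\le2x$,
$$\Sigma_1\ge\langle m-\gamma P_{\pi^\star}m,F\rangle=\langle\rho,F\rangle\ge\tfrac12\langle\rho/Q^\star,u^2\rangle\ge0.$$

Next, $\mathbb E[h(Q)-h(y)\mid s,a]=\mathbb E[(y-Q)^2\mid s,a]$, so
$$\Sigma_2=\mathbb E\big[w\phi^2\big((y-Q)^2+D\big)\big].\tag{9}$$
We have $\mathbb E[D\mid s,a]\ge(1-\gamma)Q^2$ and $\phi Q\ge u(s,a)/2$. Hence $\Sigma_2\ge\frac{1-\gamma}4\langle m,u^2\rangle$. Together with $\Sigma_3\ge0$, this proves the first claim.

*Second moment.* Using $h(Q)-h(y)=(Q-y)(2-Q-y)$, rewrite (8) as
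$$Z=w\phi\Big[(y-Q)\big(1-\phi(2-Q-y)\big)+\phi D+\gamma h_1(\phi-\psi)\Big].$$
The quantities $w$, $\phi$, $D$, $\gamma h_1$ and $\phi(2-Q-y)$ all lie in $[0,1]$. It follows that
$$Z^2\le3w\Big[\phi^2\big((y-Q)^2+D\big)+\gamma h_1(\phi-\psi)^2\Big].$$
By (9) and $\Sigma_1\ge0$, we obtain $\mathbb EZ^2\le3(\Sigma_2+\Sigma_3)\le6\mathbb EZ$. ∎

**The true function is retained.** For any $f$ and $w$, the Bellman equation gives $\mathbb EZ_{f,Q^\star,w}\le0$. Thus $\prod_{i\le n}(1+Z^{(i)}_{f,Q^\star,w}/12)$ is nonnegative with mean at most one. By Markov's inequality and a union bound,
$$\Pr(Q^\star\notin\hat{\mathcal Q})\le|\mathcal Q||\mathcal W|e^{-L}=\delta/3.$$

**Large underestimates are rejected.** Fix $q$, and let $Z=Z_{Q^\star,q,w^\star}$. For $x\ge-1/12$ we have $(1+x)^{-1}\le1-x+\frac{12}{11}x^2$. Lemma 8 yields
$$\mathbb E(1+Z/12)^{-1}\le1-\Big(\frac1{12}-\frac1{22}\Big)\mathbb EZ\le e^{-\mathbb EZ/27}.$$
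Apply Markov's inequality to the product of these reciprocals, and take a union bound over $q$. With probability at least $1-\delta/3$, every $q\in\mathcal Q$ satisfies
$$\sum_{i=1}^n\log\big(1+Z^{(i)}_{Q^\star,q,w^\star}/12\big)\ge\frac n{27}\,\mathbb EZ_{Q^\star,q,w^\star}-L.$$
For $q\in\hat{\mathcal Q}$, the left side is at most $L$, so $\mathbb EZ_{Q^\star,q,w^\star}\le54L/n$. Lemma 8 now gives
$$\langle d_\star,(Q^\star-q)_+^2\rangle\le432L/n=864L/N.\qquad∎$$

### D.2 Proof of Lemma 4

We use the usual potential argument for multiplicative weights (Cesa-Bianchi and Lugosi, 2006). By (3), $\mathbb E_{q\sim p_t}e_t(q,s)\le\eta$ at every state. Each update therefore has normalizer at most $1+\eta$. Since $p_1(Q^\star)\ge1/|\mathcal Q|$ and $p_{n+1}(Q^\star)\le1$,
$$\sum_{t=1}^n\log\big(1+e_t(Q^\star,s_{n+t})\big)\le\log|\mathcal Q|+n\eta.\tag{10}$$

Let $\bar e_t=\langle\mu^{\mathcal D},e_t(Q^\star,\cdot)\rangle$. The function $e_t$ is determined before $s_{n+t}$ is drawn and takes values in $[0,1]$. On that interval, $(1+x)^{-1}\le1-x/2$. Hence
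$$\prod_{t\le j}\frac{\exp(\bar e_t/2)}{1+e_t(Q^\star,s_{n+t})},\qquad j=0,\dots,n,$$
is a nonnegative supermartingale starting at one. By Markov's inequality and (10), with probability at least $1-\delta/3$,
$$\tfrac12\sum_t\bar e_t\le\log(3/\delta)+\log|\mathcal Q|+n\eta\le L+n\eta.$$
Multiplying by $2/n$ proves the lemma. ∎

### D.3 Proof of Theorem 1

The conclusions of Lemmas 3 and 4 hold together with probability at least $1-\delta$. Work on this event. Since $\pi_t$ is greedy for $\ell_t$,
$$A(s,\pi_t)\le\mathbb E_{a\sim\pi^\star(\cdot\mid s)}(Q^\star-\ell_t)_+(s,a)+e_t(Q^\star,s).$$
Let $\nu$ be covered. The function $(Q^\star-\ell_t)_+$ vanishes where $Q^\star=0$. By (5) and Lemmas 2 and 3,
$$\langle\nu\times\pi^\star,(Q^\star-\ell_t)_+\rangle\le\frac{C_1}{4\eta}\,\mathbb E_{q\sim p_t}\langle d_\star,(Q^\star-q)_+^2\rangle\le\frac{216\,C_1L}{N\eta}.$$
Also $\langle\nu,e_t(Q^\star,\cdot)\rangle\le C_2\bar e_t$. Averaging over $t$ and applying Lemma 4 proves (7).

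For the stated $\eta$,
$$\xi(\eta)=2\sqrt{\frac{432\,C_1C_2L}N}+\frac{4C_2L}N<(1-\gamma)\varepsilon_N\le(1-\gamma)\varepsilon_c.$$
Assumption 2 and Lemma 1(a) complete the proof. ∎

### D.4 Proof of Theorem 2

Set
$$M=\Big\lfloor\frac{HC_2}{16}\Big\rfloor\ge32,\qquad\alpha=\frac2{HC_1}\le\frac14,\qquad\Delta=\min\Big\{\frac14,\sqrt{\frac{kM}{128N\alpha}}\Big\}.$$
Since $M/\alpha\ge H^2C_1C_2/64$,
$$\Delta\ge2^{-7}\min\big\{1,H\sqrt{C_1C_2k/N}\big\}.\tag{11}$$

**Instances.** The states are the initial state $o$, a block $X$ of large even size, a set $\mathcal I=[k]\times[M]$, and absorbing states $\top,\bot$. The actions are $0$ and $1$. The reward is $1-\gamma$ at $\top$ and zero elsewhere.

An instance is indexed by an entry $T$ of the list in Lemma 7, a bit $b$, and a set $Y\subset X$ with $|Y|=|X|/2$.

- Both actions at $o$ lead to $\mathrm U(Y)$.
- A pair in $Y\times\{1-b\}$ leads to $\mathrm U(T)$ with probability $1/2$, to $\top$ with probability $\gamma\Delta(1-1/M)/2$, and otherwise to $\bot$.
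- Every other pair with state in $X$ leads to $\mathrm U(\mathcal I)$ with probability $1/2$, and otherwise to $\bot$.
- At $i\in\mathcal I$, action $0$ leads to $\top$ with probability $1/2$. Action $1$ does so with probability $1/2-\Delta$ if $i\in T$, and $1/2+\Delta$ if $i\notin T$. The remaining probability goes to $\bot$.

The data distribution puts mass $1/8$ uniformly on each of
$$\{(o,0)\},\quad Y\times\{b\},\quad(X\setminus Y)\times\{1-b\},\quad\mathcal I\times\{0\},\quad\{(\top,0)\}.$$
It puts mass $\alpha$ uniformly on $\mathcal I\times\{1\}$, and the remaining mass $3/8-\alpha\ge1/8$ on $(\bot,0)$.

**Value realizability.** For $i\in\mathcal I$ we have $V^\star(i)=\gamma(1/2+\Delta\mathbf 1\{i\notin T\})$. Both kinds of transition from $X$ have expected next value $\frac\gamma2\big(\frac12+\Delta(1-1/M)\big)$. Thus $Q^\star$ depends only on $T$, and a class of size at most $2^k$ suffices.

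The only positive action gaps occur in $\mathcal I$, and they equal $\gamma\Delta$. Let $\pi^\star$ play $b$ on $X$, $1$ on $\mathcal I\setminus T$, and $0$ elsewhere.

**Weights and coverage.** Every policy satisfies $\mu_\pi\le\bar\mu$, where
$$\bar\mu=\frac1H\big(\delta_o+\mathrm U(Y)+\mathrm U(\mathcal I)+\mathrm U(T)\big)+\delta_\top+\delta_\bot.$$
The total mass of $\bar\mu$ is $2+4/H\le4$. Moreover, $\bar\mu/\mu^{\mathcal D}\le\max\{8,8(1+M)/H\}\le C_2$.

Let $\bar m=(I-\gamma P_{\pi^\star})^{-1}\big(Q^\star\cdot(\bar\mu\times\pi^\star)\big)$. This measure is supported on the actions of $\pi^\star$. Following the flow and using $Q^\star\le1$ gives:

| States | State marginal of $\bar m$ is at most | $\bar m/d^{\mathcal D}$ is at most |
|---|---|---|
| $o$ | $1/H$ | $8/H$ |
| $X$ | $2\,\mathrm U(Y)/H$ | $16/H$ |
| $\mathcal I\setminus T$ | $2\,\mathrm U(\mathcal I)/H$ | $2/(H\alpha)=C_1$ |
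| $T$ | $(2\,\mathrm U(\mathcal I)+\mathrm U(T))/H$ | $8(2+M)/H\le C_2$ |
| $\top,\bot$ | $4H$ | $32H$ |

Hence $w^\star=\bar m/(C_1d^{\mathcal D})$ lies in $[0,1]$ on the support of the data. It is constant on $Y\times\{b\}$. Extend it by this constant to $X\times\{b\}$, and by zero to all other pairs outside the support. The resulting function depends only on $(T,b)$, so a class of size at most $2^{k+1}$ suffices.

For this weight, $\rho=Q^\star\cdot(\bar\mu\times\pi^\star)/C_1\ge0$. Thus $\bar\mu\times\pi^\star\le C_1d_\star$ on $\{Q^\star>0\}$, and Assumptions 1–3 hold with $\varepsilon_c=\infty$.

For the last assertion of the theorem, take $C_c=2+4/H$, $d_c=(\bar\mu\times\pi^\star)/C_c$ and $\mathcal B=\{1\}$, and multiply the weights by $U_{\mathcal W}=C_1/C_c$. Conditions (M1) and (M3)–(M5) follow. The table remains valid without the factor $Q^\star$ in $\bar m$, which gives (M2).

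**Loss.** Draw the list entry $T$, the bit $b$ and the set $Y$ independently and uniformly. Let $x\sim\mathrm U(Y)$ be the state reached at time one when the learned policy is run. Include all randomness of the learner and its policy in one seed.

The data, the seed and $x$ determine the action $a$ taken at $x$. They also determine the set $G\subset\mathcal I$ of states at which the policy would next play $0$. By (1),
$$\mathbb E[J^\star-J_{\hat\pi}]=\gamma^3\Delta\,\mathbb E\zeta,\qquad\zeta=\mathbf 1\{a=b\}\frac{|G\,\triangle\,T|}{2kM}+\mathbf 1\{a\ne b\}\frac{|T\setminus G|}{2k}.$$

The data contain no pair in $Y\times\{1-b\}$. Once the labels in $X$ are erased, their law depends only on $T$. Let $\mathbb P$ be the modified joint law in which those labels and $x$ are independent draws from $\mathrm U(X)$. There are at most $N+1$ labels. By Lemma 6, applied conditionally on $T$, $b$ and the erased data, we can take $|X|$ so large that
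$$\mathbb E\zeta\ge\mathbb E_{\mathbb P}\zeta-2^{-9}.$$
Under $\mathbb P$, the bit $b$ is independent of $(a,G,T)$. Therefore
$$\mathbb E_{\mathbb P}\zeta=\frac14\,\mathbb E_{\mathbb P}\Big[\frac{|G\,\triangle\,T|}{kM}+\frac{|T\setminus G|}k\Big].$$

Let $\mathcal E=\{|G|\le kM/16,\ |T\cap G|\ge k/2\}$. Outside $\mathcal E$, either the first term in the brackets is at least $1/16-1/M\ge1/32$, or the second is at least $1/2$. Hence
$$\mathbb E_{\mathbb P}\zeta\ge\big(1-\mathbb P(\mathcal E)\big)/128.\tag{12}$$

**Information.** Define $\mathbb P_0$ like $\mathbb P$, except that in the data every pair $(i,1)$ with $i\in\mathcal I$ leads to $\top$ with probability $1/2+\Delta$. Under $\mathbb P_0$, the set $G$ is independent of the list entry. The hypotheses give $k\ge36$ and $\max\{k,M\}\le2^{k/4}$. By Lemma 7,
$$\mathbb P_0(\mathcal E)\le kM2^{-k}\le2^{-k/2}.$$
The two laws differ only in transitions from $T\times\{1\}$, which has data probability $\alpha/M$. Thus
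$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac{N\alpha}M\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16N\alpha\Delta^2}M\le\frac k8.$$
Data processing for the indicator of $\mathcal E$ gives $\mathbb P(\mathcal E)\log(1/\mathbb P_0(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2$. Consequently,
$$\mathbb P(\mathcal E)\le\frac1{4\log2}+\frac2k\le\frac12.$$

By (12), $\mathbb E\zeta\ge2^{-8}-2^{-9}=2^{-9}$. On some instance, the variable $(J^\star-J_{\hat\pi})/(\gamma^3\Delta)\in[0,1]$ therefore has mean at least $2^{-9}$. It is then at least $2^{-10}$ with probability at least $2^{-10}$. Combining this with $\gamma^3\ge1/8$ and (11) proves the theorem. ∎

### D.5 Proof of Proposition 3

Let $\epsilon^2=864U_{\mathcal W}L/N$, and work on the event of Lemma 3. Since $d_\star\ge d_c/U_{\mathcal W}$ on $\{Q^\star>0\}$, every $q\in\hat{\mathcal Q}$ has $\|(Q^\star-q)_+\|_{2,d_c}\le\epsilon$. Choose
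$$\hat q\in\arg\min_{q\in\hat{\mathcal Q}}\ \max_{q'\in\hat{\mathcal Q}}\|(q-q')_+\|_{2,d_c}.$$
The objective at $q=Q^\star$ is at most $\epsilon$. Taking $q'=Q^\star$ therefore gives $\|(\hat q-Q^\star)_+\|_{2,d_c}\le\epsilon$. Thus $\|\hat q-Q^\star\|_{2,d_c}\le\sqrt2\,\epsilon$, which implies the first bound.

Let $\hat\pi(\cdot\mid s)$ maximize the mean of $\hat q(s,\cdot)$ among distributions bounded by $U_{\mathcal B}\pi_c(\cdot\mid s)$. The policy $\pi^\star$ is feasible, so
$$A(s,\hat\pi)\le\mathbb E_{a\sim\pi^\star}(Q^\star-\hat q)_+(s,a)+\mathbb E_{a\sim\hat\pi}(\hat q-Q^\star)_+(s,a).$$
For an $\varepsilon_c$-optimal $\pi$, both $\mu_\pi\times\pi^\star$ and $\mu_\pi\times\hat\pi$ are probability measures bounded by $C_cU_{\mathcal B}d_c$. The Cauchy–Schwarz inequality gives
$$\langle\mu_\pi,A(\cdot,\hat\pi)\rangle\le2\sqrt{C_cU_{\mathcal B}}\;\epsilon.$$
Since $2\sqrt{864}<59$, Lemma 1(a) gives the second bound. ∎
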